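# Greedy Linear-Leaf Trees Can Suffer the Curse of Dimensionality on a Fixed Segmented Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that growing a linear-leaf regression tree greedily and then pruning it can suffer the curse of dimensionality, even when the regression function is a fixed tree of the same kind. The design is uniform on $[0,1]^p$ and the noise is Gaussian. For every $p>22$ we construct a model with at most $p^3$ segments on which global least squares has in-sample error $O_P(\log n/n)$. On the same model, with probability tending to one, every pruned subtree of the greedy least squares tree has in-sample error at least $n^{-22/p}$. The bound also holds for the Kendall's $\tau$ criterion of Zheng and Chen when each child must receive a fixed fraction of its parent's data, and the model is a counterexample to their identification lemma.

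We then consider all trees whose split variables offer a fraction $\kappa$ of the best available gain, up to a tolerance $\eta$. For $\kappa p\ge10$, the smallest such tree that represents a fixed model has $\eta^{-1+\Theta(1/(\kappa p))}$ leaves in the worst case, as $\eta\to0$. The upper bound uses knowledge of the model. A similar lower bound on the risk holds for honest forests, including LASSO leaves and weighted averaging, if the trees search all variables and are not stopped early.

## 1 Introduction

A segmented linear regression function is affine on each cell of an axis-aligned partition. Zheng and Chen [1] proposed to learn the partition without being told which covariates are split variables. Their segmented linear regression tree (SLRT) chooses each split by the dependence between the regressors and the residuals of a linear fit, and is then pruned. They state that the selected splits converge to true splits and that pruning recovers the number of segments.

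Since the model has finitely many parameters, one would hope to strengthen these statements to a nearly parametric error rate, perhaps with a better criterion. We show that this is impossible in general for a wide class of criteria, and we determine the order of the best exponent within that class.

The obstruction is that an interaction between a regressor and a split variable rewards a split on either of them. A regressor that interacts with many split variables collects all of these rewards. If all jumps of the regression function vanish on an oblique hyperplane, this preference persists at every scale near the hyperplane. The tree then spends its leaves tracing a surface that is not part of the true partition.

**Split Selection** We construct models on which least squares and the trimmed Kendall criterion avoid every true split variable near such a hyperplane, down to the resolution at which noise takes over (Theorem 2.1).

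**Tree Size and Pruning** The lower bound extends to every approximately greedy choice of variables, with arbitrary split levels. An upper bound for all segmented linear models shows that the exponent has the right order (Theorem 3.1). Pruning cannot remove the extra leaves without a loss of accuracy (Corollary 3.1).

**Leaf Models and Ensembles** The extra leaves lead to slow rates for least squares leaves fitted on the training data (Theorem 4.1). They also lead to slow rates for shift-equivariant leaf models and forest weights fitted on independent data (Theorem 4.2).

### 1.1 Related Work

For piecewise constant signals in one dimension, the best population split is a true change point [2]. For piecewise linear signals it can fall between change points [3]. Fryzlewicz [4] repairs this by looking ahead, assuming that the population recursion terminates. Our examples concern the choice of variable, and their population recursion never terminates.

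The closest lower bounds compare greedy and optimal trees. Blanc, Lange and Tan [5] give size separations for Boolean functions. Tan, Klusowski and Balasubramanian [6] give sample size separations for many binary features. For linear leaves, Wang et al. [7] show that at each fixed depth the error of the greedy tree can exceed that of a lookahead tree by an arbitrary factor. These results use families of targets that change with a size or accuracy parameter. Here the target and the dimension stay fixed, the depth is unrestricted, and the separation is in the convergence rate.

Tan, Agarwal and Yu [8] prove a curse of dimensionality for leaf averages on additive functions. There the target is not a tree, and optimal partitions suffer too. On the positive side, the greedy linear model tree PILOT is consistent for additive targets [9], and globally optimized trees satisfy oracle inequalities [10].

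Three ideas in the proofs come from earlier work. The factor $\kappa$ follows the weak greedy algorithms of Temlyakov [11]. Bounding a gain by writing a monotone function as a mixture of stumps follows Klusowski [12]. The neighborhood count for forests follows Lin and Jeon [13].

## 2 Segmented Linear Models and Split Criteria

This section introduces the examples and compares the candidate splits on them. All proofs are in the supplements.

### 2.1 Framework

We observe $n$ independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^p$, $Y=m(X)+\varepsilon$, and $\varepsilon\sim N(0,1)$ is independent of $X$. The function $m$ is *segmented linear*: for a finite set $\mathcal S$ of pairs $(j,a)$, it is affine on each cell cut out by the hyperplanes $x_j=a$. Boundaries of cells are ignored.

Write $P_n$ for the empirical measure, $\|\cdot\|_n$ for its $L^2$ norm, and $\lambda=\log n/n$. Positive constants $c,C$ may depend on the model and on fixed tuning parameters. They never depend on $n$, on the node, or on the scales $\eta$ and $h$ introduced below.

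For a box $t$, let $|t|$ be its volume, $s_k$ its $k$-th side length and $E_t$ the mean over $t$. Let $\phi_k=\phi_k^t$ be $X_k$ standardized on $t$, and let $\ell_t$ be the best affine approximation to $m$ in $L^2(t)$. The *gain* of a split $(j,a)$ with children $t'$ is

$$
G_t(j,a)=\sum_{t'}\frac{|t'|}{|t|}E_{t'}(\ell_{t'}-\ell_t)^2 .
$$

The split lowers the squared $L^2$ approximation error by $|t|G_t(j,a)$. Put $G_t(j)=\sup_aG_t(j,a)$ and $G_t^*=\max_jG_t(j)$.

**Definition 2.1** Let $\kappa,\eta\in(0,1]$. Variable $j$ is *admissible* at $t$ if

$$
|t|G_t(j)\ge\kappa|t|G_t^*-\eta .
$$

A finite tree is $(\kappa,\eta)$-*greedy* if every internal node is split on an admissible variable, at any level.

We also study two rules that use the data. Both maximize over all variables and require a fixed number $N_{\min}\ge p+1$ of observations in each child.

The *least squares rule* maximizes $\hat\Delta_t(j,a)$, the decrease in the residual sum of squares divided by $n$. The *trimmed Kendall rule* maximizes the criterion of [1],

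$$
\mathcal C_t(j,a)=\sum_{t'}\sum_{k=1}^p\big|\hat\tau(X_k,\,Y-\hat\ell_t(X)\mid X\in t')\big| ,
$$

where $\hat\ell_t$ is the least squares fit on $t$ and $\hat\tau$ is Kendall's coefficient. It considers only splits that give each child at least a fixed fraction $\omega\in(0,1/4]$ of the observations in $t$. We write $\bar{\mathcal C}_t$ for the population criterion, computed from $Y-\ell_t(X)$.

### 2.2 The Examples

Fix integers $d,q\ge2$ and an amplitude $A\in(0,1]$. Let $p=d+q+2$ and write $X=(U,V,Z)$, with $d$, $q$ and $2$ coordinates respectively.

Put $\phi(v)=\sqrt{12}(v-\frac12)$, $K=4d$ and $\rho=(1-K^{-2})^{1/2}$. Define a staircase $\sigma$ by letting $\rho\sigma$ be the average of $\phi$ on each of $K$ equal subintervals of $[0,1]$. The model is

$$
m(u,v,z)=A\,f(u)\,\sigma(v_{J(z)}),\qquad f(u)=\sum_{k=1}^d\Big(u_k-\frac12\Big),
\tag{1}
$$

where $J(z)=1+\big((\lfloor qz_1\rfloor+\lfloor qz_2\rfloor)\bmod q\big)$.

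This is a tree with $L_0=4dq^2\le p^3$ linear leaves. It splits only on the coordinates of $V$ and $Z$, which we call *structural*. Write $b=A/q$.

A *cylinder* is a node $t=B\times[0,1]^{q+2}$, where $B\subset[0,1]^d$ is a box. Let $s$ be the longest side of $B$, and let $\bar f$ be the value of $f$ at its center. For $0<h\le1/2$, call the cylinder $h$-*critical* if $|B|>h^d$ and $B$ meets the slab $\{|f|\le h\}$. In that case

$$
s>h,\qquad |\bar f|\le h+ds/2\le ds,\qquad |t|s^2>h^{d+2}.
\tag{2}
$$

A tree is $h$-*misled* if none of its $h$-critical nodes is split on a structural variable. Pruned subtrees inherit this property.

### 2.3 Analysis of the Criterion Functions

Call variable $j$ *live* at $t$ if some $(j,a)\in\mathcal S$ has $a$ in the interior of the $j$-th side of $t$, and *free* otherwise. For a split that sends a fraction $w$ of the volume to the left, let $\psi_w$ be the standardized indicator of the right child. Put $\beta_{jk}=E_t[m\phi_j\phi_k]$ for $j\ne k$.

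**Lemma 2.1** *For every segmented linear $m$ and every box $t$:*

*(i) $G_t(j,a)=M_t(j,a)+\sum_{k\ne j}(E_t[m\psi_w\phi_k])^2$, where $M_t(j,a)$ is the gain of the same split for the univariate function $E_t[m\mid X_j]$.*

*(ii) If $k$ is free, then $G_t(k)=\frac34\sum_{j\text{ live}}\beta_{jk}^2$, and this gain is attained at the midpoint.*

*(iii) $\sum_{k\text{ free}}G_t(k)\le\frac32\sum_{j\text{ live}}G_t(j)$.*

Part (ii) shows how one free variable accumulates many interactions. Part (iii) limits how many free variables can do so at once.

**Lemma 2.2** *Let $t$ be an $h$-critical node of model (1).*

*(i) Halving the longest side of $B$ has gain $q\rho^2b^2s^2/16$. If $q\ge2(d+1)/\kappa$, then $\kappa G_t^*-G_t(j)\ge b^2s^2/9$ for every structural $j$. In that case every $(\kappa,\eta)$-greedy tree with $\eta\le b^2h^{d+2}/9$ is $h$-misled.*

*(ii) If $q\ge4(d+1)$ and $A\le A_0$, where $A_0>0$ depends only on $d$ and $q$, then $\bar{\mathcal C}_t$ at any split of the longest side of $B$ exceeds $\bar{\mathcal C}_t$ at any structural split by at least $bs$.*

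The root is critical, so part (ii) reverses the inequality claimed in Lemma 2.1 of [1]. This conclusion needs no trimming. The example satisfies the hypotheses of that lemma when its condition (2) is read for distinct variables. For two levels of the same variable, that condition fails under every continuous design.

The next lemma transfers these comparisons to the sample.

**Lemma 2.3** *Let $m$ be bounded. There is a constant $C_1$ such that, with probability $1-O(n^{-2})$, the following hold for all boxes with $|t|\ge C_1\lambda$. Here $\delta_t=(\lambda/|t|)^{1/2}$.*

*(i) $|P_n(t)/|t|-1|\le C\delta_t$.*

*(ii) $\big|\hat\Delta_t(j,a)^{1/2}-(|t|G_t(j,a))^{1/2}\big|\le C\sqrt\lambda$ for every split. The same holds when $Y$ is replaced by $m(X)$.*

*(iii) $|\mathcal C_t(j,a)-\bar{\mathcal C}_t(j,a)|\le C\delta_t$ for every split allowed by the trimming.*

By (ii), unrestricted maximization of $\hat\Delta_t$ is $(1/2,C\lambda)$-greedy with high probability. Thus $\eta$ of order $\lambda$ is the natural tolerance for $n$ observations. From now on,

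$$
h_n=(C_*\lambda)^{1/(d+2)},
$$

where $C_*$ is a sufficiently large constant.

**Theorem 2.1** *Consider model (1) with $q\ge4(d+1)$ and $A\le A_0$. With probability $1-O(n^{-2})$, the least squares tree and the trimmed Kendall tree are $h$-misled for every $h\in[h_n,1/2]$, whatever stopping rule is used.*

The sum over regressors in $\mathcal C_t$ is essential to this failure. For weak signals, $\bar{\mathcal C}_t$ is proportional to first order to $\sum_k\sum_{t'}|E_{t'}[(m-\ell_t)\phi_k^{t'}]|$. Replacing the sum over $k$ by a maximum corrects the choice of variable in this linearized population criterion.

**Proposition 2.1** *Let $m$ be segmented linear and put*

$$
D_t(j)=\sup_a\max_{k\ne j}\sum_{t'}\big|E_{t'}[(m-\ell_t)\phi_k]\big| .
$$

*If $D_t$ is not identically zero, then every maximizer of $D_t$ is live.*

## 3 Limits of Partitioning Structure Learning

We first count the leaves produced by recursive partitioning, and then consider pruning.

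### 3.1 The Size of Greedy Partitions

The slab $\{|f|\le h\}$ has volume of order $h$. A misled tree must cut it into pieces of volume at most $h^d$ before using any structural variable there.

**Lemma 3.1** *For model (1), an $h$-misled tree either has at least $h^{1-d}/d$ leaves, or has $h$-critical leaves of total volume at least $h/d$. In the second case, every function that is affine on its leaves has squared $L^2$ distance at least $ch^3$ from $m$.*

Let $N_m(\kappa,\eta)$ be the least number of leaves in a $(\kappa,\eta)$-greedy tree on each leaf of which $m$ is affine. The minimum allows the variables and levels to be chosen with full knowledge of $m$.

**Theorem 3.1** *Fix $\kappa\in(0,1]$ and $p$.*

*(i) If $\kappa p\ge10$, there is a model $m$ with at most $p^3$ segments such that*

$$
N_m(\kappa,\eta)\ge c\,\eta^{-1+10/(\kappa p)}\qquad\text{for all }\eta\in(0,1].
$$

*(ii) Every segmented linear $m$ on $[0,1]^p$ satisfies*

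$$
N_m(\kappa,\eta)\le C\,\eta^{-1+1/(1+6\kappa p)}\qquad\text{for all }\eta\in(0,1].
$$

*If $\kappa p<2/3$, then $N_m(\kappa,\eta)\le2^{|\mathcal S|}$.*

Part (i) uses model (1) with

$$
d=\lfloor(\kappa p-4)/3\rfloor,\qquad q=p-d-2.
\tag{3}
$$

For part (ii), the tree makes a true split whenever one is admissible. Lemma 2.1(iii) implies that only $O(\kappa p)$ free variables are refined between two true splits.

The theorem identifies $1/p$ as the critical order of $\kappa$. To keep the tree bounded on every fixed model as $\eta\to0$, a rule must sometimes accept a variable that offers only a fraction $O(1/p)$ of the best gain. A fraction of this order also suffices.

### 3.2 Tree Pruning

**Corollary 3.1** *On the event of Theorem 2.1, consider any pruned subtree of either tree with $N\le c(n/\log n)^{(d-1)/(d+2)}$ leaves. Every function that is affine on its leaves has squared $L^2$ error at least $cN^{-3/(d-1)}$.*

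In particular, if the selected number of leaves converges in probability to $L_0$, the fitted function is inconsistent. This holds for every choice of the cost-complexity parameter and for every other way of selecting a subtree.

## 4 Limits of Leaf Modeling and Ensemble Methods

### 4.1 Least Squares on Leaf Nodes

Let $\hat m_T$ be the least squares fit on the leaves of $T$. The tree may depend on the same data in any way.

**Theorem 4.1** *For model (1), with probability tending to one, every $h_n$-misled tree $T$ with at least $p+1$ observations in each leaf satisfies*

$$
\|\hat m_T-m\|_n^2\ge\frac{c}{\log n}\,n^{-\frac3{d+2}-\frac2{p+1}} .
$$

*In contrast, least squares over all trees with at most $L_0$ leaves has in-sample error $O_P(\log n/n)$.*

Take (3) with $\kappa=1/2$, $p>22$ and $A\le A_0$. Then $3/(d+2)<20/p$, and Theorems 2.1 and 4.1 give the bound $n^{-22/p}$ stated in the abstract.

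For general $\kappa p\ge10$ and any fixed $C_0$, Lemma 2.2 and Theorem 4.1 give the bound $n^{-12/(\kappa p)}$ for all $(\kappa,C_0\lambda)$-greedy trees with at least $p+1$ observations per leaf. Conversely, the tree of Theorem 3.1(ii) is nonrandom and has no approximation error. For every segmented linear model, its expected in-sample error is therefore at most

$$
(p+1)N_m(\kappa,C_0\lambda)/n\le Cn^{-1/(1+6\kappa p)} .
$$

### 4.2 LASSO Leaves and Weighted Forests

Now let the leaf models be fitted on an independent *estimation sample* of size $n$, as in an honest forest. The *neighbors* of $x$ are the estimation points that share a leaf with $x$ in at least one tree.

Call a predictor *local and equivariant* if it has three properties:

- Its value at $x$ uses the estimation responses only through those of the neighbors of $x$.
- Adding a constant to these responses adds the same constant to the prediction.
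- It predicts zero when $x$ has no neighbors.

Least squares and LASSO leaves with an unpenalized intercept qualify, including cross-validation of the penalty within each leaf. They may be averaged equally or with the inverse residual sum of squares weights of [1]. Empty leaves are omitted from the average, and any equivariant convention may be used for degenerate fits.

**Theorem 4.2** *For model (1), fix any finite family of $h_n$-misled trees without $h_n$-critical leaves. For large $n$, every local and equivariant predictor satisfies*

$$
E\int(\hat m-m)^2\ge c\,n^{-3/(d+2)}(\log n)^{-d},
$$

*where $c$ does not depend on the family.*

Under the conditions of Theorem 2.1, the hypothesis holds with probability $1-O(1/n)$ in the following setting. At most $n$ trees are grown by either rule, each on a random half of a separate sample of size $n$, and a node is left unsplit only if it has fewer than $\log n$ observations. Indeed, a union bound shows that all the trees are misled, and Lemma 2.3(i) shows that critical nodes contain more than $\log n$ observations.

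## 5 A Worked Example

The mechanism can be computed exactly in six dimensions. Consider the 16-segment model

$$
m(u,v)=(u_1-u_2)\sum_{j=1}^4\operatorname{sgn}(v_j-\tfrac12).
$$

On any box, the linear residual is an orthogonal sum of four terms, and splitting $v_j$ at $1/2$ removes the $j$-th. The best split therefore always removes at least a quarter of the residual variance, so the greedy search never lacks signal.

On a box where no $v_j$ has been split, let $\bar f$ be the central value of $u_1-u_2$. Lemma 2.1 gives

$$
G_t(U_k)=\frac{3s_k^2}{16},\qquad G_t(V_j)=\frac{\bar f^{\,2}}4+\frac{s_1^2+s_2^2}{12}.
$$

| Cell in the $(u_1,u_2)$ plane | Best $U$ gain | Best $V$ gain | Selected split |
|---|---|---|---|
| Square of side $s$ on the diagonal | $36s^2/192$ | $32s^2/192$ | halve one side |
| Half of that square | $36s^2/192$ | $23s^2/192$ | halve the long side |
| Square of side $s$ touching the diagonal at a corner | $36s^2/192$ | $80s^2/192$ | true split |

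In the last case, a true split lowers the $U$ gains and leaves the remaining $V$ gains unchanged, so the square ends with 16 leaves. Each diagonal square produces two smaller diagonal squares and two squares of the last kind.

After $k$ rounds, the population least squares tree has $33\cdot2^k-32$ leaves and squared error exactly $\frac23\,8^{-k}$. It never reaches the true model. Its error has order $N^{-3}$ in the number $N$ of leaves, the same order as the bound of Corollary 3.1 for $d=2$.

## 6 Conclusion

Approximately greedy selection of split variables can turn a finite-parameter segmented model into a problem with a nonparametric rate. For $\kappa p\ge10$, the worst-case tree size has exponent $1-\Theta(1/(\kappa p))$. On the examples, neither pruning nor honest averaging restores the parametric rate.

The results have several limits. The constants in the two exponents of Theorem 3.1 do not match. The examples are worst cases, since their jumps vanish on a common hyperplane. The sample results do not cover the untrimmed Kendall rule or random subsets of candidate variables. Proposition 2.1 suggests a remedy, but it concerns only the population choice of variable.

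## References

[1] X. Zheng and S. X. Chen. Partitioning structure learning for segmented linear regression trees. *NeurIPS*, 2019.

[2] E. S. Venkatraman. *Consistency Results in Multiple Change-Point Problems*. PhD thesis, Stanford University, 1992.

[3] R. Baranowski, Y. Chen and P. Fryzlewicz. Narrowest-over-threshold detection of multiple change points and change-point-like features. *JRSS B*, 2019.

[4] P. Fryzlewicz. LABS: Extending the scope of binary segmentation via a look-ahead device. arXiv:2608.21122, 2026.

[5] G. Blanc, J. Lange and L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. arXiv:1911.07375, 2019.

[6] Y. S. Tan, J. M. Klusowski and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

[7] Y. Wang, H. McTavish, V. Babbar, M. Seltzer and C. Rudin. CLARITree: Cholesky and lookahead accelerations for regression with interpretable piecewise linear trees. arXiv:2606.12840, 2026.

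[8] Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626, 2021.

[9] J. Raymaekers, P. J. Rousseeuw, T. Verdonck and R. Yao. Fast linear model trees by PILOT. arXiv:2302.03931, 2023.

[10] Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

[11] V. N. Temlyakov. Weak greedy algorithms. *Advances in Computational Mathematics*, 2000.

[12] J. M. Klusowski. Sparse learning with CART. arXiv:2006.04266, 2020.

[13] Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *JASA*, 2006.

[14] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

# Supplementary Materials

## A Proofs for Section 2

### A.1 Lemma 2.1

The functions that are affine on each child form an orthogonal sum. One summand consists of the two-piece affine functions of $x_j$. The others are $\operatorname{span}\{\phi_k,\psi_w\phi_k\}$ for $k\ne j$, with the displayed bases orthonormal. Projecting $m$ and removing its affine projection gives (i).

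If $k$ is free, then $m=\alpha+\theta\phi_k$ on $t$, where $\alpha$ does not depend on $x_k$ and $\theta$ depends only on live variables. Hence $M_t(k,a)=0$, and $\beta_{jk}=0$ for free $j$. For a split of $k$,

$$
E_t[m\psi_w\phi_j]=E_t[\psi_w\phi_k]\,\beta_{jk}=\sqrt{3w(1-w)}\,\beta_{jk}.
\tag{4}
$$

This proves (ii).

For splits of any variable $j$, direct integration gives

$$
\phi_j=\int_0^1\sqrt{12w(1-w)}\;\psi_w\,dw .
\tag{5}
$$

By Minkowski's inequality and (i),

$$
\sum_{k\ne j}\beta_{jk}^2\le\Big(\int_0^1\sqrt{12w(1-w)}\,dw\Big)^2G_t(j)\le2G_t(j).
$$

Summing over live $j$ and using (ii) proves (iii). ∎

### A.2 Lemma 2.2

The staircase satisfies

$$
E\sigma=0,\quad E\sigma^2=1,\quad E\sigma\phi=\rho,\quad E(\sigma-\rho\phi)^2=K^{-2},\quad|\sigma|\le\sqrt3 .
$$

Also $|\sigma-\rho\phi|\le2/K$. This follows from $\sigma-\rho\phi=K^{-2}\sigma+\rho(\rho\sigma-\phi)$, together with $|\rho\sigma-\phi|\le\sqrt3/K$ and $K\ge8$.

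The index $J(Z)$ is uniform given either coordinate of $Z$. Consequently, for any set $W$ of at most two structural variables,

$$
E[m\mid U,W]=b\,f(U)\sum_{V_j\in W}\sigma(V_j).
\tag{6}
$$

When $W=\{Z_1,Z_2\}$, both sides vanish because $E\sigma=0$.

**(i)** On a cylinder, (6) shows that the coefficient $\beta$ between $V_j$ and $U_k$ is $b\rho s_k/\sqrt{12}$, and that it is zero between $Z_i$ and $U_k$. Lemma 2.1 and (6) give

$$
G_t(U_k)=\frac{q\rho^2b^2s_k^2}{16},\qquad G_t(Z_i)=0,\qquad G_t(V_j)\le b^2\Big(\frac{\bar f^{\,2}}{K^2}+\sum_{k=1}^d\frac{s_k^2}{12}\Big).
$$

By (2), the last bound is at most $(d+1)b^2s^2/12$. Since $\rho^2\ge63/64$ and $\kappa q\ge2(d+1)$, every structural $j$ satisfies

$$
\kappa G_t^*-G_t(j)\ge(d+1)\Big(\frac{63}{512}-\frac1{12}\Big)b^2s^2\ge\frac{b^2s^2}9 .
$$

Since $|t|s^2>h^{d+2}$, no structural variable is admissible when $\eta\le b^2h^{d+2}/9$.

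**(ii)** On a cylinder, $\ell_t=b\rho\bar f\sum_j\phi(V_j)$. By (2), the residual $r=m-\ell_t$ satisfies $|r|\le5dAs$ on $t$.

For independent standard normal $\varepsilon,\varepsilon'$, we have $E\operatorname{sgn}(y+\varepsilon-\varepsilon')=y/\sqrt\pi+O(|y|^3)$. For independent uniform $X,X'$ in a child $t'$, we have $E[\operatorname{sgn}(X_k-X_k')\mid X]=\phi_k^{t'}/\sqrt3$. Therefore

$$
\bar{\mathcal C}_t(j,a)=\frac{2}{\sqrt{3\pi}}\,R+O\big(p(dAs)^3\big),\qquad R=\sum_{t'}\sum_{k=1}^p\big|E_{t'}[r\phi_k^{t'}]\big|,
$$

with an absolute constant in the remainder. There are three kinds of split.

For a split of the longest side of $B$, both children are cylinders. Their central values of $f$ lie on opposite sides of $\bar f$ and differ by $s/2$. Thus $R=qb\rho s/2\ge2\rho(d+1)bs$.

For a split of $V_j$, (6) shows that only the regressors $U_1,\dots,U_d$ and $V_j$ contribute. In each child, the term for $U_k$ is $b(s_k/\sqrt{12})|E_{t'}\sigma(V_j)|\le bs/2$. The term for $V_j$ is at most $b|\bar f|\sup|\sigma-\rho\phi|\le bs/2$. Thus $R\le(d+1)bs$.

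For a split of $Z_i$, (6) gives $R=0$.

The leading terms differ by at least $\frac{2}{\sqrt{3\pi}}(2\rho-1)(d+1)bs>1.9\,bs$. Since $b=A/q$ and $s\le1$, the two remainders total less than $0.9\,bs$ when $A^2pqd^3$ is below an absolute constant. ∎

### A.3 Lemma 2.3

Let $F_t=(1,\phi_1^t,\dots,\phi_p^t)^\top$. We first show that, with probability $1-O(n^{-2})$, all boxes satisfy

$$
P_n[(1+Y^2)1_t]\le C(|t|+\lambda),
\tag{7}
$$

and all boxes with $|t|\ge\lambda$ satisfy

$$
\big\|P_n[F_tF_t^\top1_t]-|t|I\big\|+\big\|P_n[YF_t1_t]-|t|E_t[mF_t]\big\|\le C\sqrt{|t|\lambda}.
\tag{8}
$$

Each scalar summand has $k$-th absolute moment at most $|t|\,k!\,C^k$. Bernstein's inequality and a union bound give (7) and (8) for the polynomially many boxes with corners on the grid of mesh $n^{-3}$.

For any other box, let $t^\circ$ be the smallest grid box containing $t$. The set $t^\circ\setminus t$ lies in $2p$ grid slabs of width $n^{-3}$, so $P_n[(1+Y^2)1_{t^\circ\setminus t}]\le C\lambda$. If $|t|\ge\lambda$, all sides of $t$ are at least $1/n$, and $F_t-F_{t^\circ}=O(n^{-2})$ on $t^\circ$. This extends both bounds to all boxes. The same argument applies with $m(X)$ in place of $Y$.

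Part (i) is one entry of (8). For $|t|\ge C_1\lambda$ with $C_1$ large, (8) also gives

$$
\sup_t|\hat\ell_t-\ell_t|\le C\delta_t,\qquad P_n[\ell^21_t]=(1+O(\delta_t))\,|t|E_t\ell^2\quad\text{for all affine }\ell .
\tag{9}
$$

Moreover $\sup_t|\ell_t|\le C$ for every box, because $m$ and $F_t$ are bounded.

**(ii)** We have $\hat\Delta_t=\sum_{t'}\|(\hat\ell_{t'}-\hat\ell_t)1_{t'}\|_n^2$. Compare each empirical norm with the $L^2$ norm of $(\ell_{t'}-\ell_t)1_{t'}$.

If $|t'|\ge C_1\lambda$, then (9) shows that they differ by at most $C|t'|^{1/2}\delta_{t'}=C\sqrt\lambda$. If $|t'|<C_1\lambda$, both are $O(\sqrt\lambda)$. For the empirical norm this follows from (7), since $\hat\ell_{t'}-\hat\ell_t$ is an empirical projection of $Y-\hat\ell_t$ on $t'$. The triangle inequality in $\mathbb R^2$ proves (ii).

**(iii)** We use Hoeffding's inequality [14]: a U-statistic of order two, based on $\nu$ i.i.d. points with kernel in $[-1,1]$, deviates from its mean by more than $y$ with probability at most $2\exp(-\lfloor\nu/2\rfloor y^2/2)$.

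For grid boxes $t'\subset t$, condition on which observations fall in $t'$, and put $e=Y-\ell_t(X)$. Apply the inequality to two statistics:

- Kendall's coefficient between $X_k$ and $e$;
- the fraction of pairs with $|e-e'|\le C_2\delta_t$, where $C_2$ is a large constant.

The second has mean $O(\delta_t)$ because the noise density is bounded. By a union bound, both are within $C(\log n/\nu)^{1/2}$ of their means for all grid pairs. For a child allowed by the trimming, (i) gives $\nu\ge\omega n|t|/2$, so this error is $O(\delta_t)$. By (9), replacing $e$ by the fitted residual changes signs only for pairs counted by the second statistic.

For general $t'\subset t$, use their enclosing grid boxes. If $C_1$ is large, the trimming and (7) imply $|t'|\ge c|t|$. The replacement adds $O(\log n)$ observations, which is a fraction $O(\delta_t^2)$ of those in $t'$. It changes $\ell_t$ and the population coefficients by $O(1/n)$. These errors are also $O(\delta_t)$. ∎

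### A.4 Theorem 2.1

Work on the event of Lemma 2.3, and let $t$ be $h$-critical with $h\ge h_n$. Then $|t|\ge|t|s^2>C_*\lambda$. By Lemma 2.3(i), halving the longest side of $B$ is allowed under both rules when $C_*$ and $n$ are large. Restricting levels to observed values does not affect this, since some observed value divides the sample in the same way.

By Lemma 2.2(i) with $\kappa=1/2$, the value of $(|t|G_t)^{1/2}$ at this split exceeds its value at every structural split by at least $c(|t|s^2)^{1/2}>c(C_*\lambda)^{1/2}$. By Lemma 2.2(ii), the corresponding gap in $\bar{\mathcal C}_t$ is at least $bs>bC_*^{1/2}\delta_t$.

For large $C_*$, each gap is more than twice the matching error in Lemma 2.3. Neither rule can therefore select a structural variable at $t$. ∎

### A.5 Proposition 2.1

Since $E_t[(m-\ell_t)\phi_k]=0$, the two child means have opposite signs. The sum of their absolute values is $|H_{jk}(w)|$, where

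$$
H_{jk}(w)=\frac{E_t[m\psi_w\phi_k]}{\sqrt{w(1-w)}}
$$

and $\psi_w$ refers to a split of $j$.

Let $k$ be free with $D_t(k)>0$. By (4), $D_t(k)=\sqrt3|\beta_{jk}|$ for some live $j$. By (5),

$$
\sqrt3\,\beta_{jk}=\int_0^16w(1-w)H_{jk}(w)\,dw .
$$

The weight integrates to one. Hence $D_t(j)>D_t(k)$ unless the continuous function $H_{jk}$ is constant.

If it were constant, the integral of the centered function $E_t[m\phi_k\mid X_j]$ over the right child would be proportional to $w(1-w)$. That function would then be affine. It is also a step function because $k$ is free, so it would be constant, giving $\beta_{jk}=0$. This is a contradiction. ∎

## B Proofs for Section 3

### B.1 Lemma 3.1 and Corollary 3.1

Let $\mathcal F$ consist of the cylinder nodes that are leaves or are split on a structural variable. These nodes partition the cube, and each contains at least one leaf.

The density of $f(U)$ is symmetric, unimodal and supported on $[-d/2,d/2]$. The slab $\{|f|\le h\}$ therefore has volume at least $2h/d$. A member of $\mathcal F$ that meets it either has volume at most $h^d$ or is critical, and in the latter case it is a leaf. One of these two groups has total volume at least $h/d$, which proves the dichotomy.

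On a critical leaf, every affine function has integrated squared error at least $|t|G_t^*\ge c|t|h^2$, by Lemma 2.2(i). Summing proves the lemma.

For the corollary, take $h=(2^ddN)^{-1/(d-1)}$. Then $h\le1/2$ and $N<h^{1-d}/d$. The restriction on $N$ ensures $h\ge h_n$, so the second case of the lemma applies. ∎

### B.2 Theorem 3.1(i)

The choice (3) gives $d\ge2$ and $\kappa q\ge\kappa p-d-2\ge2(d+1)$. It also gives $d+2>(\kappa p-1)/3\ge0.3\,\kappa p$, so

$$
\frac3{d+2}<\frac{10}{\kappa p}.
$$

For small $\eta$, put $h=(9\eta/b^2)^{1/(d+2)}$. By Lemma 2.2(i), every $(\kappa,\eta)$-greedy tree is $h$-misled. If it represents $m$ exactly, Lemma 3.1 gives at least $h^{1-d}/d=c\,\eta^{-1+3/(d+2)}$ leaves. Larger $\eta$ are covered by reducing $c$. ∎

### B.3 Theorem 3.1(ii)

**Construction.** Stop at a node with no live variable, since $m$ is affine there. If some live variable is admissible, split it at a level from $\mathcal S$, and call this a *true split*. Otherwise call the node *forced*, and halve the free variable of largest gain, breaking ties by index.

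At a forced node,

$$
0\le G_t(j)<\kappa G_t^*-\eta/|t|\qquad\text{for every live }j.
\tag{10}
$$

The halved variable thus attains $G_t^*>0$ and is admissible. Since $G_t^*\le\|m\|_\infty^2$, (10) also gives $|t|\ge c\eta$. Each path contains at most $Q=|\mathcal S|$ true splits, so the tree is finite.

By Lemma 2.1(iii), every forced node satisfies

$$
\sum_{k\text{ free}}G_t(k)\le\tfrac32\kappa p\,G_t^* .
\tag{11}
$$

If $\kappa p<2/3$, this is impossible. There are then no forced nodes, and the tree has at most $2^Q$ leaves.

**Phases.** Let $t_0$ be the root or a child of a true split. Its *phase* consists of $t_0$ and the nodes reached from it by forced splits alone. The live variables and their ranges are constant within a phase.

A free variable never becomes live again, so the live ranges have endpoints among $0$, $1$ and the levels of $\mathcal S$. On $t_0$,

$$
m=\theta_0+\sum_{k\text{ free}}\theta_kx_k,
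$$

where $\theta_0$ is piecewise affine and each $\theta_k$ is a step function of the live variables. Only finitely many combinations of live ranges and functions $\theta$ can occur, whatever $\eta$ is. The constants below are therefore uniform over phases.

By Lemma 2.1(ii), throughout the phase,

$$
G_t(k)=\mu_ks_k^2,\qquad \mu_k=\frac1{16}\sum_{j\text{ live}}\big(E_{t_0}[\theta_k\phi_j]\big)^2 .
$$

The variable that is halved depends only on the side lengths. Hence all nodes of generation $i$ in the phase are cells of one regular grid on $t_0$ with $2^i$ cells.

**Few variables are halved.** Let $t$ be a forced node of generation $i\ge1$. The quantity $\max_k\mu_ks_k^2$ does not increase along the phase. A variable $k$ that was halved earlier in the phase attained this maximum just before its last halving, so

$$
G_t(k)\ge G_t^*/4.
\tag{12}
$$

By (11), at most $6\kappa p$ variables have been halved. Some variable $k$ has therefore been halved $r\ge i/(6\kappa p)$ times. The same $k$ serves for the whole generation.

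**Forced nodes lie near a hyperplane.** Since $\mu_k>0$, there is a live $j$ for which the step function $E_{t_0}[\theta_k\mid X_j]$ is not constant. Choose a level at which it jumps. The jump of $E_t[m\mid X_j]$ at that level equals $\Lambda(\bar x_t)$, where $\bar x_t$ is the center of $t$ in the free variables. Here $\Lambda$ is a fixed affine function with a nonzero coefficient on $x_k$.

The functions $E_t[m\mid X_j]$ lie in a fixed finite-dimensional space of piecewise affine functions. On this space, $\sup_aM_t(j,a)^{1/2}$ is a seminorm. It vanishes only on affine functions, because zero gain at every level forces the linear residual to integrate to zero on every initial interval.

The jump is a linear functional that vanishes on affine functions, so it is bounded by a multiple of this seminorm. Using (10) and (12),

$$
\Lambda(\bar x_t)^2\le CG_t(j)\le CG_t^*\le Cs_k^2 .
$$

Along a row of $2^r$ grid cells in direction $k$, the value of $\Lambda$ changes by a fixed nonzero multiple of $s_k$ from cell to cell. Each row thus contains at most $C$ forced nodes. Generation $i$ contains at most $C\,2^{i-i/(6\kappa p)}$ of them.

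**Summation.** Put $\gamma=1-1/(1+6\kappa p)$. Since $1-\gamma<1/(6\kappa p)$,

$$
\sum_{t\text{ forced in the phase}}|t|^\gamma\le C|t_0|^\gamma\sum_{i\ge0}2^{\,i(1-\gamma-1/(6\kappa p))}\le C|t_0|^\gamma .
$$

The next phases start at children of $t_0$ or at grandchildren of these forced nodes. The sum of $|t|^\gamma$ over their starting nodes is therefore also at most $C|t_0|^\gamma$.

A path meets at most $Q+1$ phases, so $\sum_{t\text{ forced}}|t|^\gamma\le C$ over the whole tree. Each forced node has volume at least $c\eta$, so there are at most $C\eta^{-\gamma}$ of them.

Every leaf is reached by at most $Q$ true splits from the root or from a child of a forced node. The number of leaves is thus at most $2^Q(1+2C\eta^{-\gamma})$. ∎

## C Proofs for Section 4

### C.1 Theorem 4.1

Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the functions that are affine on each leaf of $T$. Then

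$$
\|\hat m_T-m\|_n^2=\|(I-\Pi)m\|_n^2+\|\Pi\varepsilon\|_n^2 .
$$

Work on the event of Lemma 2.3, and apply Lemma 3.1 with $h=h_n$.

Suppose first that the critical leaves have total volume at least $h/d$. The contribution of such a leaf to the first term is at least the noiseless empirical gain of halving the longest side of $B$. By Lemmas 2.2(i) and 2.3(ii), this is at least $c|t|h^2$ when $C_*$ is large. The first term is therefore at least $ch^3$, which suffices.

Otherwise $T$ has $N\ge N_0=h^{1-d}/d$ leaves. Condition on the design. Trees with $N$ leaves induce at most $(4pn)^N$ partitions of the sample. Almost surely any $p+1$ design points are affinely independent, so each partition under consideration gives a projection of rank $\nu=(p+1)N$.

The Chernoff bound gives $P(\chi_\nu^2\le\xi\nu)\le(e\xi)^{\nu/2}$ for $\xi<1$. Take $e\xi=(8pn)^{-2/(p+1)}$. A union bound over all these partitions and all $N\ge N_0$ has total probability at most $2^{1-N_0}\to0$. Outside this event,

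$$
\|\Pi\varepsilon\|_n^2\ge c\,n^{-2/(p+1)}\frac{h^{1-d}}n=c\,n^{-2/(p+1)}\frac{h^3}{C_*\log n}.
$$

Since $h^3\ge n^{-3/(d+2)}$, the lower bound follows.

For global least squares, $m$ is itself a candidate. Comparing residual sums gives $\|\hat m-m\|_n\le2\|\Pi'\varepsilon\|_n$, where $\Pi'$ projects onto the span of $m$ and the leafwise affine functions of the selected partition. There are polynomially many such spaces, each of dimension at most $(p+1)L_0+1$. A chi-squared tail bound and a union bound give $O_P(\log n/n)$. ∎

### C.2 Theorem 4.2

Put $h=h_n$, and fix $x=(u,v,z)$ with $h/2\le|f(u)|\le h$. These points have total volume at least $ch$, because the density of $f(U)$ is continuous and positive at zero. Since $K$ is even, $\sigma$ never vanishes, and $m(x)^2\ge ch^2$.

In each tree, the member of $\mathcal F$ that contains $x$ meets the slab and is not critical. Its volume is thus at most $h^d$. Every neighbor of $x$ therefore satisfies $\prod_{k\le d}|U_k-u_k|\le h^d$. This event has probability at most

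$$
2^dh^d\sum_{i=0}^{d-1}\frac{\log^i(h^{-d})}{i!}\le Ch^d(\log n)^{d-1}.
$$

Since $nh^{d+2}=C_*\log n$, the number $\nu$ of neighbors satisfies $E\nu\le Ch^{-2}(\log n)^d$.

Condition on the estimation covariates. If $\nu=0$, the squared error is $m(x)^2\ge ch^2$.

If $\nu\ge1$, let $\bar\varepsilon$ be the mean noise of the neighbors. By equivariance, $\hat m(x)-\bar\varepsilon$ depends on the noise only through the differences $\varepsilon_i-\bar\varepsilon$. These are independent of $\bar\varepsilon$, so the conditional mean squared error is at least $1/\nu$.

In both cases the conditional error is at least $(Ch^{-2}+\nu)^{-1}$. Jensen's inequality gives

$$
E(\hat m(x)-m(x))^2\ge c\,h^2(\log n)^{-d}.
$$

Integrating over the chosen points and using $h^3\ge n^{-3/(d+2)}$ completes the proof. ∎
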